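# A DIRECT PROOF OF HUANG'S STABILITY THEOREM FOR EFFICIENT POINTS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Huang's theorem that efficient points of a vector optimization problem are limits of efficient points of problems converging to it in the Painlevé-Kuratowski sense. The assumptions are a Bishop-Phelps type condition on the cone, lower semicontinuity, a uniform scalar lower bound, and compactness conditions on the feasible and efficient sets. The proof uses neither an extremization principle of Phelps-Ekeland type, nor completeness, nor an interior point of the cone. Under Mosco convergence, with a reflexive objective space, weakly closed level sets and feasible sets inside one weakly compact set, the lower bound and the condition on the efficient sets can be deleted. Both results extend to compact-valued maps.

**Key Words: Efficient Point; Domination Property; Painlevé-Kuratowski Convergence; Mosco Convergence; Stability**

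## 1. INTRODUCTION

When a vector optimization problem is approximated by a sequence of problems, one wants to recover each of its efficient points from the approximations. Attouch and Riahi [1, Section 5] obtained such a result for the Pareto order in finite dimensions. Huang [2, Theorem 3.1] extended it to ordered Banach spaces.

Huang's proof, the only one known to us in this generality, passes to the sets $f_n(E_n)+C$. It shows that they converge, that they are closed (using an interior point of $C$), and that they have the same efficient points as $f_n(E_n)$. It then invokes [1, Theorem 3.3], a stability theorem for Phelps' extremization principle, which is a geometric equivalent of Ekeland's principle.

We show that none of these steps is needed. The level sets of $f_n$ are compact, so intersecting a chain of them produces an efficient point below any prescribed value. One passage to the limit in the epigraphs then finishes the proof. The same argument covers cones with empty interior, which are treated separately in [2].

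The ingredients are classical. The chain argument goes back to Wallace [3]; see Borwein [4] for cone orders. Dominating an approximating sequence by efficient points and identifying their limits is the method of Tanino and Sawaragi [5], who impose domination, continuity and compactness assumptions on the image sets; see also [6]. The hypotheses that confine the efficient points to a compact set come from [1]. In the Mosco case we also shorten a segment to obtain a bounded sequence, a device familiar from convex problems, whose stability is studied in [7, 8]. For a variant of the Attouch-Riahi theorem based on strict minimality instead of compactness, see Bednarczuk [9]. Our contribution is the direct route to Huang's theorem and the removal of hypotheses that it permits.

Section 2 fixes the notation, Section 3 contains the theorems and their proofs, and Section 4 gives a summary.

## 2. CONCEPTS AND NOTATIONS

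Let $X$ and $Y$ be real normed spaces, $B$ the closed unit ball of $Y$, and $C\subset Y$ a closed, convex, pointed cone. We write $y\le y'$ when $y'-y\in C$. The theorems assume that, for some $l\in Y^*$ and $\varepsilon>0$,

$$\varepsilon\|c\|\le l(c)\qquad\text{for all } c\in C. \tag{1}$$

This is the condition $-C\subset\{y: l(y)+\varepsilon\|y\|\le 0\}$ of [2].

*Definition* 2.1 — A point $y\in D\subset Y$ is *efficient* in $D$ if $z\in D$ and $z\le y$ imply $z=y$. The set of such points is written $\operatorname{ext}_{-C}D$.

*Definition* 2.2 — For $A\subset X$ and $g:A\to Y$, the *epigraph* and the *level sets* of $g$ are

$$\operatorname{epi}g=\{(x,y)\in A\times Y: g(x)\le y\},\qquad L_g(y)=\{x\in A:g(x)\le y\}.$$

We call $g$ *l.s.c.* (resp. *weakly l.s.c.*) if every level set is closed (resp. weakly closed) in $X$. For a set-valued map $G:A\to2^Y$ we use the same definitions with "$v\le y$ for some $v\in G(x)$" in place of "$g(x)\le y$", and put $G(A)=\bigcup_{x\in A}G(x)$.

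*Definition* 2.3 — For subsets $D_n$ of a normed space, $\liminf_n D_n$ consists of the norm limits of sequences $d_n\in D_n$. The sets $D_n$ converge to $D$ in the *Painlevé-Kuratowski* (resp. *Mosco*) sense if $D\subset\liminf_nD_n$ and $D$ contains every norm (resp. weak) limit of points $d_{n_k}\in D_{n_k}$, where $n_1<n_2<\cdots$.

For maps $f_n$ on $E_n$ and $f$ on $E$, we write $(E_n,f_n)\xrightarrow{P.K.}(E,f)$ or $(E_n,f_n)\xrightarrow{M}(E,f)$ when $\operatorname{epi}f_n$ converges to $\operatorname{epi}f$ in the corresponding sense. Below, $E_n$ and $E$ are always nonempty subsets of $X$.

## 3. STABILITY OF THE SET OF EFFICIENT POINTS

We treat vector-valued functions first and set-valued maps afterwards.

**Theorem 3.1** — *Assume (1), and let $f_n:E_n\to Y$ and $f:E\to Y$ be l.s.c. Suppose that*

*(a)* $\inf_n\inf_{x\in E_n}l(f_n(x))>-\infty$;

*(b)* $(E_n,f_n)\xrightarrow{P.K.}(E,f)$;

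*(c) all the $E_n$ lie in one compact set $K\subset X$;*

*(d) for each $\rho>0$, all the sets $\operatorname{ext}_{-C}f_n(E_n)\cap\rho B$ lie in one compact set $K_\rho\subset Y$.*

*Then*

$$\emptyset\ne\operatorname{ext}_{-C}f(E)\subset\liminf_{n\to\infty}\operatorname{ext}_{-C}f_n(E_n). \tag{2}$$

**Theorem 3.2** — *Assume (1), let $Y$ be reflexive, and let $f_n:E_n\to Y$ and $f:E\to Y$ be weakly l.s.c. Suppose that*

*(b′)* $(E_n,f_n)\xrightarrow{M}(E,f)$;

*(c′) all the $E_n$ lie in one weakly compact set $K\subset X$.*

*Then (2) holds.*

*Remark* 3.1: (i) Theorem 3.1 contains Theorems 3.1 and 3.2 of [2].

(ii) If $X$ is reflexive and the $E_n$ lie in one bounded set, then (c′) holds with a closed ball. Thus Theorem 3.2 gives Theorems 3.3 and 3.4 of [2] without their hypotheses (a) and (d). Weak lower semicontinuity is understood here as in Definition 2.2. Weak closedness of the level sets merely relative to $E_n$ does not suffice, even under (a) and (d); see Example 3.1.

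Both proofs rest on one lemma.

*Lemma* 3.1 — Let all level sets of $g:A\to Y$ be compact in a Hausdorff topology on $X$. If $(x,y)\in\operatorname{epi}g$, then some point of $\operatorname{ext}_{-C}g(A)$ is $\le y$.

PROOF: By Hausdorff's maximal principle, the nonempty set $\{t\in g(A):t\le y\}$ contains a maximal chain $T$. The sets $L_g(t)$, $t\in T$, are nonempty, compact and nested, so they have a common point $u$. Thus $g(u)\le t\le y$ for all $t\in T$. If $z\in g(A)$ and $z\le g(u)$, then $T\cup\{z\}$ is again a chain below $y$. Hence $z\in T$, so $g(u)\le z$ and $z=g(u)$. Therefore $g(u)$ is efficient. ∎

PROOF OF THEOREM 3.1: By (b), each point of $E$ is a limit of points $x_n\in E_n$, so $E\subset K$. The level sets of $f$ and $f_n$ are therefore compact, and Lemma 3.1 applies to these functions. In particular, $\operatorname{ext}_{-C}f(E)\neq\emptyset$.

Let $y=f(x)$ be efficient in $f(E)$. By (b), there are $(x_n,y_n)\in\operatorname{epi}f_n$ tending to $(x,y)$. The lemma gives $u_n\in E_n$ with

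$$z_n:=f_n(u_n)\in\operatorname{ext}_{-C}f_n(E_n),\qquad z_n\le y_n. \tag{3}$$

We show that $z_n\to y$. By (1),

$$\varepsilon\|y_n-z_n\|\le l(y_n)-l(z_n),$$

and the right side is bounded above by (a). So $(z_n)$ is bounded, and by (c) and (d) the points $(u_n,z_n)\in\operatorname{epi}f_n$ lie in a compact set $K\times K_\rho$.

Every subsequence thus has a further subsequence converging to some $(u,z)$. By (b), $(u,z)\in\operatorname{epi}f$. By (3) and the closedness of $C$, $z\le y$. Hence

$$u\in E,\qquad f(u)\le z\le y.$$

Since $y$ is efficient, $f(u)=y$, and so $z=y$. Therefore $z_n\to y$. ∎

PROOF OF THEOREM 3.2: Again $E\subset K$, and Lemma 3.1 now applies in the weak topology. So $f(E)$ has efficient points, and for any such point $y$ we obtain $y_n\to y$ and $u_n,z_n$ as in (3). Put

$$r_n=\|y_n-z_n\|,\qquad c_n=\frac{y_n-z_n}{1+r_n}\in C\cap B .$$

Since $y_n-c_n-z_n=r_nc_n\in C$, we have $(u_n,y_n-c_n)\in\operatorname{epi}f_n$.

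The set $K\times(C\cap B)$ is weakly compact, hence weakly sequentially compact by the Eberlein-Šmulian theorem. If $(u,c)$ is the weak limit of a subsequence of $(u_n,c_n)$, then $c\in C$, and (b′) gives $u\in E$ and $f(u)\le y-c\le y$. Efficiency of $y$ forces $c=0$. Thus $c_n\to0$ weakly, and by (1),

$$\varepsilon\,\frac{r_n}{1+r_n}=\varepsilon\|c_n\|\le l(c_n)\to0 .$$

Hence $r_n\to0$ and $z_n\to y$. ∎

**Theorem 3.3** — *Theorems 3.1 and 3.2 remain true when $f_n$ and $f$ are replaced by set-valued maps $F_n:E_n\to2^Y$ and $F:E\to2^Y$ with nonempty compact values, condition (a) being read as $\inf_n\inf_{y\in F_n(E_n)}l(y)>-\infty$.*

*Remark* 3.2: An upper semicontinuous map on a closed set has closed level sets, because $y-C$ is closed. The same holds for the weak topology of $X$. Theorem 3.3 therefore yields Theorems 3.5 and 3.6 of [2], with the following corrections.

(i) In Theorem 3.5 we take $K$ compact, as Lemma 3.9 of [2] requires, and we replace $C$ by $-C$ in the cone condition.

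(ii) In Theorem 3.6 we take $E_n$ and $E$ weakly closed. Its hypotheses (a) and (d) are then unnecessary.

Example 3.1 shows that these two statements are false as printed.

*Lemma* 3.2 — Lemma 3.1 holds for a compact-valued map $G:A\to2^Y$ in place of $g$.

PROOF: Take a maximal chain $T$ in $\{t\in G(A):t\le y\}$ and, as before, a point $u\in\bigcap_{t\in T}L_G(t)$. The sets $G(u)\cap(t-C)$, $t\in T$, are nonempty, compact and nested, so they have a common point $v$. Then $v\le t\le y$ for all $t\in T$. Any $z\in G(A)$ with $z\le v$ belongs to $T$ by maximality, and so equals $v$. ∎

PROOF OF THEOREM 3.3: In the proofs of Theorems 3.1 and 3.2, start from an efficient point $y\in F(x)$, and use Lemma 3.2 to choose $z_n\in F_n(u_n)$ in (3). At the limit, replace $f(u)$ by a point $v\in F(u)$ with $v\le z$ (resp. $v\le y-c$), which exists by the definition of $\operatorname{epi}F$. Every other step is unchanged. ∎

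In the following examples, $e_k$ denotes the $k$th unit vector.

*Example* 3.1 — Let $X=\ell^2$, $Y=\mathbb R$, $C=[0,\infty)$, $E_n=\{e_k/n:k\ge1\}$ and $E=\{0\}$. Let $f_n$ and $f$ be the restrictions of the weakly continuous functional $\varphi(\xi)=\sum_k\xi_k/k$.

The $E_n$ are norm closed and lie in the unit ball. Since $\|x\|=1/n$ and $0<f_n(x)\le1/n$ on $E_n$, the epigraphs Mosco converge to $\{0\}\times C=\operatorname{epi}f$, and (a) holds for every $l\in Y^*$. But $f_n(E_n)=\{1/(nk):k\ge1\}$ has no efficient point. So (d) holds and (2) fails.

Thus closed bounded feasible sets do not suffice, even for weakly continuous objectives. Taking $F_n(x)=F(x)=\{\varphi(x)\}$ contradicts the printed form of Theorems 3.5 and 3.6 of [2].

*Example* 3.2 — Let $Y=\ell^1$ with its nonnegative cone $C$, and let $l$ be the sum of the coordinates, so that (1) holds. Take $E_n=E=\{0\}$, $f(0)=0$ and $f_n(0)=-t_ne_n$, where $t_n\ge1$.

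Each set $C-t_ne_n$ contains $C$, and weak limits along subsequences of these sets have nonnegative coordinates. So (b) and (b′) hold. However, (2) fails because $\|f_n(0)\|\ge1$.

Among the hypotheses of Theorem 3.1, only (d) fails when $t_n=1$, and only (a) fails when $t_n=n$. Hence neither can be deleted there, and the reflexivity of $Y$ cannot be deleted from Theorem 3.2.

## 4. CONCLUSIONS

Huang's theorem follows from one intersection of nested compact level sets and one passage to the limit in the epigraphs. The argument needs no information about the sets $f_n(E_n)+C$, and it extends to compact-valued maps. Conditions (a) and (d) cannot be omitted from the Painlevé-Kuratowski theorem in general, but both are superfluous in the Mosco setting of Theorem 3.2.
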